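# Hopfield Neural Networks for Constrained Estimation in Closed Loop: An Exact, Unbiased Limit Law under Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant-gain estimator never stops fluctuating. Enforcing constraints turns these fluctuations into bias, and so does feedback from the disturbance to the regressor. We show that a Hopfield neural network (HNN) can avoid both effects. The setting is a continuous-time linear regression with white Gaussian disturbances of known, bounded covariance, and a constant parameter in the interior of a compact convex set.

The network reads the recorded data backward in time, after independent noise has been added to them. Its estimate is always feasible. If a fixed level of excitation recurs infinitely often, the law of the estimate converges in total variation as the record grows. The limit is explicit, its mean is the true parameter at every gain, and it depends on neither the regressor nor the feedback. For tanh neurons on a box it is a product of Beta laws. Under persistent excitation the convergence is exponential, and for tanh neurons the exponent depends on the dimension only through the excitation level. For exogenous regressors, the ordinary forward network has the same limit.

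Two converse results follow. Near a face of a box, no feasible estimator improves the worst-case decay exponent of the bias of a suitably tuned network by more than a universal factor. Among smooth gradient estimators with an estimate-dependent gain, only Hopfield networks have a regressor-independent steady state.

## I. Introduction and Background

### A. Problem setting and motivation

Consider the regression

$$dy=W(t)\theta\,dt+\Sigma(t)\,dB^0, \tag{1}$$

where $W$ and $\Sigma$ are known, $B^0$ is a Brownian motion, and $\theta$ lies in a compact convex set $\Theta$. An estimator meant to follow slow changes of $\theta$ keeps its gain constant, so its variance does not vanish. Two sources of bias then appear.

- *Constraints.* Projection onto $\Theta$ cuts off fluctuations unevenly and moves the mean.
- *Feedback.* When the disturbance drives the plant, $W(t)$ is correlated with the current estimation error.

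Neither bias is removed by averaging over time or over sensors.

Silva [1] proposed projector-based HNN estimators with compensation neurons. In simulations of a mass–spring–damper driven by Gaussian noise, they stayed feasible and showed no steady bias. The analysis in [1] aims at an ultimate bound on the error norm, which cannot explain this. It also assumes full rank at every instant and unsaturated neurons, and it treats white noise by putting a variance in place of a derivative bound. The sequel [2] proves descent for frozen weights and a conditional boundedness result.

We ask whether a constant-gain estimator can be always feasible and have exactly zero limiting bias, whatever the feedback. We construct a Hopfield estimator that does so under recurrent excitation, and we find its whole limit law. No theorem of [1] or [2] is used.

### B. Hopfield neural networks

The analogue network of Hopfield and Tank [3] was developed into a parameter estimator in [4], [5]. Without leakage it is a mirror-descent flow, whose noisy versions are studied in [6], [7].

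Several ingredients of our result are known. Gibbs laws occur for autonomous noisy networks [8], and Dirichlet laws for stochastic replicator dynamics [9]. The small-gain error covariance of the unconstrained LMS filter does not depend on the regressor [10], and that filter is asymptotically unbiased for exogenous Markov regressors [11]. Constant-step gradient methods also balance their gradients on average [12], [13].

Reading data backward to undo feedback is an idea of Deshpande, Mackey, Syrgkanis and Taddy [14] and of Jain, Kowshik, Nagaraj and Netrapalli [15]. Their estimates are unconstrained, and their arguments use a linear error recursion, which saturation destroys. The conflict between feasibility and unbiasedness for a fixed sample is classical [16].

Our proof combines stochastic flows [17], coupling by change of measure [18], gradient bounds from incomplete steering [19], and an $H^1$ energy as in [20]. To our knowledge, no exact limit law was known for a constrained constant-gain estimator under general feedback.

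### C. Contributions

For a constant interior parameter and the Gaussian data model of Section II, we prove the following.

1. *Online HNN, exogenous regressors (Theorem 1).* If the excitation of successive windows has a divergent sum, the network converges from every initial state to a Gibbs law with mean output $\theta$.
2. *Replay HNN, arbitrary causal feedback (Theorem 2).* The backward network preserves the same law. With dither, it converges to that law under recurrent excitation, and exponentially under persistent excitation. This is the main result.
3. *Optimal exponent near a constraint (Theorem 3).* At distance about $\epsilon$ from a face of a box, no feasible estimator has a worst-case bias exponent of larger order than $\mu\epsilon^2/\sigma^2$. Here $\mu$ is the excitation level and $\sigma$ the noise level. Suitably tuned networks attain this order when $\epsilon$ is small.
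4. *Characterisation (Theorem 4).* Within a smooth class of gradient estimators, a regressor-independent steady state forces the Hopfield form.

The neurons may saturate, and the regressor may have rank one at every instant.

### D. Paper organization

Section II builds the estimators. Section III proves the limit theorems and derives tuning rules. Section IV treats the benchmark of [1] and proves the two converse results. Section V lists limitations.

## II. Mapping Constrained Closed-Loop Estimation onto a Hopfield Neural Network

### A. Mapping the constraints

Linear equalities are removed by choosing coordinates on the affine hull of $\Theta$. We therefore assume that $\Theta\subset\mathbb R^p$ has nonempty interior, and write $\Delta$ for its diameter.

The remaining constraints go into the activation $v=f(u)$, where $f=\nabla\Psi$ and $\Psi$ is convex. For $\Theta=[-\alpha,\alpha]^p$ we use the classical neuron

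$$f_i(u)=\alpha\tanh(\beta u_i/2), \tag{2}$$

whose largest slope is $\kappa=\alpha\beta/2$. Other boxes need an offset and a scale for each neuron. For general $\Theta$, one choice is $\Psi(u)=\beta^{-1}\log\int_\Theta e^{\beta u\cdot x}dx$.

### B. Mapping the additive disturbances

An unknown constant disturbance mean, entering through a matrix $H$, is handled by the compensation neurons of [1]. We append it to $\theta$, with known bounds, and replace $W$ by $[\,W\ H\,]$.

Fix a ridge $\lambda>0$ and put

$$S=(WW^\top+\lambda I)^{-1/2},\qquad \Phi=SW,\qquad P=\Phi^\top\Phi .$$

Then $\|\Phi\|\le1$, and $P$ is the regularised projector of [1]. Suppose that $\Sigma\Sigma^\top\preceq s_0^2I$. Choose a dither fraction $\nu\in(0,1)$ and $\sigma>0$ with $(1-\nu)\sigma^2\ge s_0^2/\lambda$. Using Brownian motions $B^1,B'$ generated by the estimator, form

$$dz=S\,dy+\big((1-\nu)\sigma^2I-S\Sigma\Sigma^\top S\big)^{1/2}dB^1+\sigma\sqrt\nu\,dB'.$$

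The second term equalises the noise covariance and the third is the dither. By Lévy's characterisation there is a Brownian motion $B$ such that

$$dz=\Phi\theta\,dt+\sigma\,d\bar B,\qquad \bar B=\sqrt{1-\nu}\,B+\sqrt\nu\,B'. \tag{3}$$

If $\|W\|\le1$ and $\Sigma=s_0I$, one can instead take $S=I$ and $\sigma^2=s_0^2/(1-\nu)$. Only the dither is then added, and it can be arbitrarily weak.

### C. Mapping the feedback

The *online HNN* is

$$du=\Phi^\top dz-Pf(u)\,dt,\qquad \hat\theta(t)=f(u(t)). \tag{4}$$

The *replay HNN* stores a record on $[0,N]$, with $N$ an integer, and runs the same network from the newest datum to the oldest:

$$u(s)=u(N)+\int_s^N\Phi^\top dz-\int_s^NPf(u(t))\,dt,\qquad \hat\theta_N=f(u(0)). \tag{5}$$

The first integral is an ordinary Itô integral and does not involve $u$. Thus (5) is solved path by path.

## III. Stability and Bias Analysis of the HNN Estimators

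We begin with a scalar illustration.

**Remark 1 (Saturation and feedback in one dimension).** With $\Phi=1$, (4) reads $du=(\theta-f(u))dt+\sigma d\bar B$. In steady state the mean drift vanishes, so $\mathbb Ef(u)=\theta$. The internal state keeps integrating the error while the output is saturated. A projected gradient filter discards this information. Its stationary law is a Gaussian truncated to $[-\alpha,\alpha]$, which is biased unless $\theta=0$.

Let $\pi$ be the stationary density for $\Phi=1$. Now apply the feedback $\Phi=\phi(u)$, with $\phi$ smooth, strictly monotone and valued in $[\frac12,1]$. The stationary density of (4) becomes proportional to $\pi/\phi^2$. By integration by parts, the bias is a positive multiple of $\int(\phi^{-2})'\,d\pi\ne0$. The online HNN can therefore be biased in closed loop, which is why we need (5).

### A. The limit law

**Assumption 1 (Data).** Equation (3) holds with $\theta\in\operatorname{int}\Theta$, $\sigma>0$ and $0<\nu\le1$. The process $B$ is an $(\mathcal F_t)$-Brownian motion, $\Phi$ is $(\mathcal F_t)$-predictable with $\|\Phi\|\le1$, and $B'$ is a Brownian motion independent of $\mathcal F_N$.

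The filtration $(\mathcal F_t)$ contains the plant and any controller. We work on a canonical path space and use regular conditional probabilities. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $B'|_{[0,t]}$.

**Assumption 2 (Activation).** We have $f=\nabla\Psi$, where $\Psi\in C^2$, $0\preceq\nabla^2\Psi\preceq\kappa I$, and $\operatorname{int}\Theta\subset f(\mathbb R^p)\subset\Theta$.

Define

$$V(u)=\Psi(u)-\theta\cdot u,\qquad \pi(u)\propto e^{-2V(u)/\sigma^2},\qquad G_k=\int_k^{k+1}P\,dt .$$

We write $\pi$ for both the density and the measure. For functions on $\mathbb R^p$, $\|\cdot\|$ is the norm of $L^2(\pi)$. A law $h\pi$ has $\chi^2$-divergence $\|h-1\|^2$ from $\pi$, and total variation distance at most $\frac12\|h-1\|$.

**Assumption 3 (Start of the replay).** The state $u(N)$ is independent of $\mathcal G_N$ and has a fixed law $g\pi$, with $g$ bounded and Lipschitz.

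Since $V$ is Lipschitz, a standard Gaussian start satisfies Assumption 3 for every $\theta$.

**Lemma 1 (The Gibbs law).** *The law $\pi$ is well defined, and $\int f\,d\pi=\theta$. There is $C_P<\infty$ such that $\operatorname{Var}_\pi h\le C_P\|\nabla h\|^2$ for all bounded Lipschitz $h$.*

*For the neurons (2), the outputs $v_i$ are independent under $\pi$, with*

$$\frac{\alpha+v_i}{2\alpha}\sim\operatorname{Beta}\!\Big(\frac{2(\alpha+\theta_i)}{\beta\sigma^2},\frac{2(\alpha-\theta_i)}{\beta\sigma^2}\Big),\qquad \operatorname{Var}v_i=\frac{\beta\sigma^2(\alpha^2-\theta_i^2)}{4\alpha+\beta\sigma^2}. \tag{6}$$

*In this case one can take*

$$C_P=\frac{18\sigma^2}{r},\qquad r=\min\Big\{\beta\epsilon,\frac{\epsilon^2}{\sigma^2}\Big\},\qquad \epsilon=\min_i(\alpha-|\theta_i|). \tag{7}$$

*Proof.* For small $c>0$, the points $\theta\pm ce_i$ are values of $\nabla\Psi$. Convexity gives $V(u)\ge c\max_i|u_i|-C$, so $\pi$ is integrable. Integrating $\nabla\pi=-2\sigma^{-2}(f-\theta)\pi$ gives the mean. Every log-concave probability density satisfies a Poincaré inequality, and on the line the constant is at most twelve times the variance [21].

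For (2), $\pi$ is a product. Put $x=(\alpha+v_i)/(2\alpha)$, so that $\beta u_i=\log\frac{x}{1-x}$. The $i$-th factor is proportional to $x^a(1-x)^b$, where $a,b$ are the parameters in (6). Since $du_i=dx/(\beta x(1-x))$, (6) follows.

The trigamma function satisfies $\psi_1(t)\le t^{-1}+t^{-2}$, so

$$\operatorname{Var}u_i=\frac{\psi_1(a)+\psi_1(b)}{\beta^2}\le\frac{\sigma^2}{\beta\epsilon}+\frac{\sigma^4}{2\epsilon^2}\le\frac{3\sigma^2}{2r}.$$

The Poincaré constant of a product is the largest constant of its factors, which gives (7). ∎

The replay state is not adapted, so Itô's formula does not apply to it. We study the inverse flow, which is adapted. For $t\ge s$ let $U_t=U_t(x)$ solve

$$dU=P\nabla V(U)\,dt-\sigma\Phi^\top d\bar B,\qquad U_s=x. \tag{8}$$

For a continuous path $X$ put

$$M_t[X]=\frac{\pi(X_t)}{\pi(X_s)}\exp\int_s^t\operatorname{tr}\big(P\nabla^2V(X)\big)\,dt'.$$

**Lemma 2 (A martingale for the inverse flow).** *Under Assumptions 1–2, $U_t$ is a $C^1$ diffeomorphism, and the replay satisfies $u(t)=U_t(u(s))$. Path by path, for all Borel $F\ge0$,*

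$$\int F(U_t(x))\,M_t[U(x)]\,\pi(dx)=\int F\,d\pi. \tag{9}$$

*For fixed $x$, $M_t[U(x)]$ is the stochastic exponential of $\int m\cdot d\bar B$, where $m=2\sigma^{-1}\Phi\nabla V(U)$. Since $|m|\le2\Delta/\sigma$, it is a $(\mathcal G_t)$-martingale.*

*Proof.* Subtracting the noise integral turns (8) into an ordinary differential equation whose right side is $C^1$ and uniformly Lipschitz in the state. Hence $U_t$ is a diffeomorphism. Substituting (3) into (5) shows that $u$ solves the same equation.

Liouville's formula gives $M_t[U(x)]\pi(x)=\pi(U_t(x))\det DU_t(x)$, so (9) is a change of variables. By Itô's formula,

$$dV(U)=|\Phi\nabla V|^2dt-\sigma(\Phi\nabla V)\cdot d\bar B+\tfrac{\sigma^2}{2}\operatorname{tr}(P\nabla^2V)\,dt .$$

The trace terms cancel in $\log M$, leaving $d\log M=m\cdot d\bar B-\frac12|m|^2dt$. ∎

Take $s=k$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, and define a tilted expectation and an operator by

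$$\mathbb E_k^x[\,\cdot\,]=\mathbb E_k\big[\,\cdot\;M_{k+1}[U(x)]\big],\qquad (\mathcal R_kh)(x)=\mathbb E_k^x\,h(U_{k+1}).$$

Here $h$ may be random, provided it is $\mathcal F_{k+1}$-measurable.

This operator propagates densities through one window of the replay. Suppose that $u(k+1)$ has law $h\pi$ given $\mathcal G_{k+1}$. By Lemma 2, $u(k)$ then has density $h(U_{k+1}(x))M_{k+1}[U(x)]\pi(x)$ given $\mathcal G_{k+1}$. This expression depends only on $\mathcal F_{k+1}$ and the increments of $B'$ after time $k$. These are jointly independent of $B'|_{[0,k]}$. Therefore

$$\operatorname{Law}(u(k)\mid\mathcal G_k)=(\mathcal R_kh)\,\pi. \tag{10}$$

Applying (9) to $(h-1)^2$ gives

$$\int\operatorname{Var}_k^x\big(h(U_{k+1})\big)\,\pi(dx)=\mathbb E_k\|h-1\|^2-\|\mathcal R_kh-1\|^2. \tag{11}$$

The next lemma is the main estimate. Under feedback, $h$ depends on the plant noise in an uncontrolled way, so that noise cannot be perturbed. We perturb only the dither. The symbol $|\nabla h|$ denotes the local Lipschitz slope, which equals the norm of the gradient almost everywhere.

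**Lemma 3 (Gradient bound).** *Let $h$ be $\mathcal F_{k+1}$-measurable, bounded and Lipschitz, with deterministic constants. Let $C(t)$ be a bounded $(\mathcal F_t)$-predictable matrix. For $a\in\mathbb R^p$ put*

$$c(t)=C(t)a,\qquad \delta_t=a-\int_k^t\Phi^\top c\,dt'.$$

*Then $\mathcal R_kh$ is bounded and Lipschitz, with deterministic constants. At each point $x$ where it is differentiable,*

$$|a\cdot\nabla\mathcal R_kh(x)|\le\mathbb E_k^x\big[|\delta_{k+1}|\,|\nabla h|(U_{k+1})\big]+\Big(\frac{\operatorname{Var}_k^xh(U_{k+1})}{\nu\sigma^2}\;\mathbb E_k^x\!\int_k^{k+1}(|c|+\kappa|\delta|)^2dt\Big)^{1/2}. \tag{12}$$

*Proof.* Put $U'=U+\delta$ and $\zeta=\Phi(f(U')-f(U))$, so that $|\zeta|\le\kappa|\delta|$. The process $U'$ solves (8) from $x+a$, with $B'$ replaced by $B'+\int\ell\,dt$, where

$$\ell=\frac{\zeta+c}{\sigma\sqrt\nu}.$$

Let $Z$ be the stochastic exponential of $-\int\ell\cdot dB'$. Given $\mathcal F_{k+1}$, the process $B'$ is still Brownian and $\ell$ is bounded and adapted. Apply Girsanov's theorem under this conditioning. With the weight $Z_{k+1}$, the conditional law of $U'$ is that of $U(x+a)$. Since $M$ is a functional of the path and of $P$,

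$$\mathcal R_kh(x+a)=\mathbb E_k^x\big[h(U'_{k+1})\Lambda_{k+1}\big],\qquad \Lambda=\frac{M[U']\,Z}{M[U]}.$$

Put $m'=m+2\zeta/\sigma$. The computation in Lemma 2 gives

$$d\log M[U']=m'\cdot(d\bar B+\sqrt\nu\,\ell\,dt)-\tfrac12|m'|^2dt .$$

Thus $M[U']Z$ and $M[U]$ are stochastic exponentials with respect to $(B,B')$. Their integrands are, respectively,

$$\big(\sqrt{1-\nu}\,m',\ \sqrt\nu\,m'-\ell\big)\qquad\text{and}\qquad\big(\sqrt{1-\nu}\,m,\ \sqrt\nu\,m\big).$$

Under the tilted law, $\Lambda$ is therefore a Brownian stochastic exponential whose integrand $b$ is the difference of these two. Expanding the square,

$$\nu\sigma^2|b|^2=|\zeta+c|^2-4\nu\,\zeta\cdot c=(1-\nu)|\zeta+c|^2+\nu|\zeta-c|^2\le(|c|+\kappa|\delta|)^2 .$$

Now replace $a$ by $\varepsilon a$, which multiplies $c$ and $\delta$ by $\varepsilon$. Since $\mathbb E_k^x\Lambda_{k+1}=1$,

$$\mathcal R_kh(x+\varepsilon a)-\mathcal R_kh(x)=\mathbb E_k^x\big[(h(U_{k+1}+\varepsilon\delta_{k+1})-h(U_{k+1}))\Lambda_{k+1}\big]+\operatorname{Cov}_k^x\big(h(U_{k+1}),\Lambda_{k+1}\big).$$

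Moreover,

$$\operatorname{Var}_k^x\Lambda_{k+1}=\mathbb E_k^x\!\int\Lambda_t^2|b|^2dt\le\frac{\varepsilon^2}{\nu\sigma^2}\,\mathbb E_k^x\!\int\Lambda_t^2(|c|+\kappa|\delta|)^2dt .$$

For $|a|=1$ we have $|b|=O(\varepsilon)$ with a deterministic constant. Hence $\Lambda_t\to1$ in $L^2$, uniformly in $t$, and both terms of the difference are $O(\varepsilon)$. This proves the Lipschitz claim. Dividing by $\varepsilon$ and using the reverse Fatou lemma and Cauchy–Schwarz gives (12). ∎

We first treat exogenous regressors. All the noise is then independent of $\Phi$, so we may call it $B'$ and take $\nu=1$. No dither is needed. Random regressors independent of the noise are covered by conditioning.

**Theorem 1 (Limit law of the online HNN).** *Let Assumptions 1–2 hold with deterministic $\Phi$, and put $\mu_k=\lambda_{\min}(G_k)$. Start (4) at any point, and let $\chi_t^2$ be the divergence of the law of $u(t)$ from $\pi$. Then $\chi_t^2$ is nonincreasing, it is finite after the first window with $\mu_k>0$, and*

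$$\chi_{k+1}^2\le\Big(1+\frac{\sigma^2\mu_k}{(1+\kappa)^2C_P}\Big)^{-1}\chi_k^2. \tag{13}$$

*If $\sum_k\mu_k=\infty$, then $\chi_t^2\to0$ and $\mathbb E\hat\theta(t)\to\theta$.*

*Proof.* Reflecting time within a window turns (4) into a replay with deterministic regressor and the same $G_k$. By (10), the density evolves by an operator $\mathcal R$ of the above form. By (11), which holds on intervals of any length, $\chi_t^2$ is nonincreasing.

Suppose $\mu_k>0$. For a unit vector $a$ choose

$$c=\Phi G_k^{-1}a. \tag{14}$$

Then $\delta_{k+1}=0$ and $\int|c|^2dt\le1/\mu_k$. Also $|\delta_t|=|\int_t^{k+1}\Phi^\top c\,dt'|\le\mu_k^{-1/2}$. For a bounded Lipschitz density $h$, the Poincaré inequality, (12) and (11) give

$$\|\mathcal Rh-1\|^2\le C_P\|\nabla\mathcal Rh\|^2\le\frac{C_P(1+\kappa)^2}{\sigma^2\mu_k}\big(\|h-1\|^2-\|\mathcal Rh-1\|^2\big).$$

By (9) and Jensen's inequality, $\mathcal R$ is a contraction of $L^2(\pi)$. The inequality between the outer terms therefore extends to all densities in $L^2(\pi)$, proving (13).

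Finally, suppose $\int_0^tP\succ0$. The drift of (4) is $\Phi^\top$ times a bounded vector. By Girsanov's theorem, $u(t)$ has a density $q\varphi$, where $\varphi$ is a nondegenerate Gaussian density and $\int q^2\varphi<\infty$. Since $\varphi/\pi$ is bounded, $\chi_t^2<\infty$. ∎

For the noise-free linear gradient estimator with bounded regressors, $\sum\mu_k=\infty$ is already the weakest condition on the levels $\mu_k$ that guarantees convergence [22].

Under feedback the control (14) is not predictable, because $G_k$ is not known in advance. The rate in the next theorem comes from a causal control that shrinks $\delta$ only partly.

**Theorem 2 (Limit law of the replay HNN under arbitrary feedback).** *Let Assumptions 1–3 hold.*

*(a) Invariance. If $g=1$, then for every $s\in[0,N]$ the state $u(s)$ has law $\pi$ and is independent of $\mathcal F_s$.*

*(b) Convergence. If $\limsup_k\lambda_{\min}(G_k)>0$ almost surely, the law of $u(0)$ tends to $\pi$ in total variation as $N\to\infty$. In particular, $\mathbb E\hat\theta_N\to\theta$.*

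*(c) Rate. If $G_k\succeq\mu I$ almost surely for all $k$, with $\mu>0$, then almost surely*

$$\chi^2\big(\operatorname{Law}(u(0)\mid\mathcal F_0)\,\big\|\,\pi\big)\le C_P\|\nabla g\|^2(1+\gamma)^{-N}, \tag{15}$$

*where*

$$\gamma=\frac{\mu}{4(1+KC_P)},\qquad K=\frac{(1+2\kappa/\sqrt\mu)^2}{\nu\sigma^2}.$$

*If only $\mathbb E_kG_k\succeq\mu I$, the same bound holds with $\mu$ replaced by $\mu^2e^{-4\Delta^2/\sigma^2}$.*

*Proof.* (a) Given $\mathcal G_N$, the state $u(s)$ has density $M_N[U(x)]\pi(x)$. By Lemma 2, its conditional expectation given $\mathcal G_s$ is $\pi(x)$.

(b) Condition on $\mathcal F_N$. Then $u(N),u(N-1),\dots,u(0)$ is a Markov chain driven by the time-reversed dither. Fix $\mu,R>0$, and call window $k$ *good* if $G_k\succeq\mu I$.

Consider two states of norm at most $R$ at the start of a good window, with difference $a$. The regressor is now deterministic, so the control (14), run in replay time, steers their difference to zero. This changes the drift of the reversed dither by $(\zeta-c)/(\sigma\sqrt\nu)$, with $\zeta$ as in Lemma 3. By Girsanov's theorem, the two transition laws have relative entropy at most

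$$\Xi=\frac{(1+\kappa)^2(2R)^2}{2\nu\sigma^2\mu}.$$

By the Bretagnolle–Huber inequality, their total variation distance is at most $1-\eta$, where $\eta=\frac12e^{-\Xi}$. This bound does not involve the realised plant noise.

Let $\rho_k$ and $\rho_k'$ be the laws of $u(k)$ given $\mathcal F_N$, for the starts $g\pi$ and $\pi$. Let $D_k$ be their total variation distance, and put $\tau_k=\rho_k'(|x|>R)$. Always $D_k\le D_{k+1}\le1$.

We have $\rho_{k+1}\le\|g\|_\infty\rho'_{k+1}$. Hence the positive and negative parts of $\rho_{k+1}-\rho_{k+1}'$ each put mass at least $D_{k+1}-\|g\|_\infty\tau_{k+1}$ in the ball of radius $R$. On a good window, therefore,

$$D_{k+1}-D_k\ge\eta\,\big(D_0-\|g\|_\infty\tau_{k+1}\big). \tag{16}$$

Let $J_k$ indicate that $k$ is among the first $n$ good windows. It is $\mathcal F_{k+1}$-measurable, so part (a) gives

$$\mathbb E[J_k\tau_{k+1}]=\pi(|x|>R)\,\mathbb EJ_k.$$

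Multiply (16) by $J_k$, sum over $k<N$ and take expectations. The left side is at most one, so

$$\mathbb ED_0\le\mathbb P\Big(\sum_{k<N}J_k<n\Big)+\frac1{n\eta}+\|g\|_\infty\,\pi(|x|>R).$$

Let $N$, then $n$, then $R$ tend to infinity. We find that $\limsup_N\mathbb ED_0$ is at most the probability of finitely many good windows. That probability tends to zero with $\mu$. Since $\mathbb E\rho_0'=\pi$ by (a), the claim follows.

(c) Put $h_N=g$ and $h_k=\mathcal R_kh_{k+1}$. By (10) and Lemma 3, $h_k$ is bounded and Lipschitz, and $h_k\pi$ is the law of $u(k)$ given $\mathcal G_k$.

For a unit vector $a$ use the control $c=\Phi\delta$, so that $\dot\delta=-P\delta$. Then $|\delta|\le1$ and

$$|\delta_{k+1}|^2=1-2\int_k^{k+1}|c|^2dt .$$

Since $\Phi a=c+\Phi(a-\delta)$ and $|a-\delta_t|^2\le\int_k^{k+1}|c|^2dt$, we also have $a^\top G_ka\le4\int_k^{k+1}|c|^2dt$. Thus

$$Q:=\mathbb E_k^x\int_k^{k+1}|c|^2dt\ge\frac\mu4. \tag{17}$$

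By Minkowski's inequality,

$$\Big(\mathbb E_k^x\!\int(|c|+\kappa|\delta|)^2dt\Big)^{1/2}\le\sqrt Q+\kappa\le\sqrt Q\,(1+2\kappa/\sqrt\mu).$$

Write $X^2=\mathbb E_k^x|\nabla h_{k+1}|^2(U_{k+1})$ and $Y^2=\operatorname{Var}_k^xh_{k+1}(U_{k+1})$. Then (12) and Cauchy–Schwarz give

$$|a\cdot\nabla h_k(x)|^2\le\big(\sqrt{1-2Q}\,X+\sqrt{QK}\,Y\big)^2\le(1-Q)(X^2+KY^2)\le\Big(1-\frac\mu4\Big)(X^2+KY^2).$$

The last expression does not depend on $a$, so it bounds $|\nabla h_k(x)|^2$. Introduce the energy

$$E_k=\|\nabla h_k\|^2+K\|h_k-1\|^2 .$$

Integrating against $\pi$ and using (9) and (11), we obtain

$$\|\nabla h_k\|^2\le\Big(1-\frac\mu4\Big)\big(\mathbb E_kE_{k+1}-K\|h_k-1\|^2\big).$$

The Poincaré inequality gives

$$(C_P^{-1}+K)\|h_k-1\|^2\le E_k\le(1+KC_P)\|\nabla h_k\|^2. \tag{18}$$

Consequently

$$\mathbb E_kE_{k+1}\ge E_k+\frac\mu4\|\nabla h_k\|^2\ge(1+\gamma)E_k .$$

Hence $E_0\le(1+\gamma)^{-N}E_N$. Applying (18) at $k=0$ and $k=N$ proves (15).

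Excitation was used only in (17). Suppose now that $\mathbb E_kG_k\succeq\mu I$, and put $\xi=a^\top G_ka\in[0,1]$. By Cauchy–Schwarz and the bound on $m$,

$$\mu^2\le(\mathbb E_k\xi)^2\le\mathbb E_k^x\xi\cdot\mathbb E_kM_{k+1}^{-1}\le e^{4\Delta^2/\sigma^2}\,\mathbb E_k^x\xi .$$

So (17) holds with the stated replacement for $\mu$. ∎

**Corollary 1 (Repeated use and parameter drift).** *In the setting of Theorem 2(c), put $\omega_N=\frac12\sqrt{C_P}\,\|\nabla g\|(1+\gamma)^{-N/2}$ and $\rho^2=\int|f-\theta|^2d\pi$.*

*(i) Apply the replay to $n$ successive records of length $N$, each with a fresh dither and start. The controller may use all completed estimates. Then the $n$ estimates are within total variation $n\omega_N$ of independent copies of $f(u)$, $u\sim\pi$. Their average is feasible and has mean square error at most $\rho^2/n+\Delta^2\omega_N$.*

*(ii) Replace $\theta$ in (3) by an adapted $\theta(t)$ with $|\theta(t)-\theta|\le Lt$. Then the law of $u(0)$ is within total variation*

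$$\omega_N+\frac{LN^{3/2}}{\sigma\sqrt{12\nu}}$$

*of $\pi$.*

*Proof.* (i) Add each completed replay to the filtration. By (15), each estimate is within $\omega_N$ of the limit law, conditionally on the earlier ones. Successive coupling gives the first claim. The expected inner product of two different errors is at most $\Delta^2\omega_N$, and each mean square error is at most $\rho^2+\Delta^2\omega_N$. Summing gives the second claim.

(ii) Compare with the record having the same $\Phi$ and $\bar B$ and the constant parameter $\theta$. Given $\mathcal F_N$, the two records differ by a shift of $B'$ whose squared Cameron–Martin norm is at most $L^2N^3/(3\nu\sigma^2)$. Pinsker's inequality gives the extra term. ∎

**Remark 2 (Effects of compensation neurons).** For tanh neurons the limit law is a product. At the same $\sigma$, the physical parameters therefore have the same limit law whether the disturbance mean is known or is estimated by compensation neurons. The price is that the augmented regressor must be exciting. Inverting the Beta distribution functions in (6) gives confidence boxes with exact limiting coverage, using no Gram matrix and no model of the feedback.

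### B. Tuning rules

These rules concern the neurons (2).

*a) Choose $\alpha$ as the half-width of the constraint.* No reserve against saturation is needed.

*b) Set the accuracy with $\beta$.* The limiting mean square error $\rho^2$ is the sum of the variances in (6). It is at most $p\kappa\sigma^2/2$.

*c) Read off the rate.* Suppose $G_k\succeq\mu I$ and $\kappa\le\sqrt\mu$. Then $r\le2$ and $KC_P\le162/(\nu r)$, so

$$\gamma\ge\frac{\nu\mu}{656}\min\Big\{\beta\epsilon,\frac{\epsilon^2}{\sigma^2}\Big\}. \tag{19}$$

By (13), the online HNN has a rate of the same order without the factor $\nu$.

*d) Choose the record length from the drift.* With the other quantities fixed, take $N=\lceil2\log(1/L)/\log(1+\gamma)\rceil$. By Corollary 1(ii), the bias is $O(L\log^{3/2}(1/L))$ as $L\to0$. This includes the lag of at most $LN$ between the two ends of the record.

## IV. Example and Comparison with Other Estimators

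### A. The mass–spring–damper model

The benchmark of [1] has constant positive parameters $(k_1,b_1,k_2,b_2)$ and a smooth periodic force on the first mass. A white Gaussian force with unknown mean acts on the second. With one compensation neuron, the regressor is

$$W=\begin{bmatrix}x_2-x_1&\dot x_2-\dot x_1&0&0&0\\ x_1-x_2&\dot x_1-\dot x_2&-x_2&-\dot x_2&1\end{bmatrix}.$$

It is unbounded, has rank at most two for five unknowns, and depends on the past disturbance. Theorem 2(b) nevertheless applies, with the forcing period as the unit of time.

Indeed, if $G_ka=0$, then $Wa=0$ throughout the window. The first row and the sum of the rows give

$$(x_2-x_1)a_1+(\dot x_2-\dot x_1)a_2=0,\qquad x_2a_3+\dot x_2a_4=a_5 .$$

Almost surely $x_1,x_2,\dot x_1$ are $C^1$, while $\dot x_2$ is nowhere differentiable. Hence $a_2=a_4=0$. Differentiating once and repeating the argument gives $a_1=a_3=0$, and then $a_5=0$. So $G_k\succ0$ almost surely.

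The plant is stable. Its state is the sum of a periodic function, a stationary mixing Gaussian process and a decaying transient. Since $P$ is Lipschitz in $W$, the sequence $(G_k)$ approaches a stationary ergodic sequence, which is positive definite by the same argument. Thus $\limsup\lambda_{\min}(G_k)>0$ almost surely.

It follows that, for true values inside the box, the five replay estimates converge in law to independent scaled Beta variables whose means are the true values.

### B. A limit for all feasible estimators

The rate (19) deteriorates near the boundary. The next result shows that this is unavoidable, even without feedback.

**Theorem 3 (Slowdown near a constraint).** *There is a universal constant $C_0$ with the following property. Let $\Theta=[-\alpha,\alpha]^p$, $\Phi=\sqrt\mu\,I$ and $0<\epsilon\le\alpha/2$, and fix $\theta_2,\dots,\theta_p$. Every possibly randomised $\Theta$-valued estimator based on $z|_{[0,N]}$ satisfies*

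$$\sup_{\epsilon\le\alpha-\theta_1\le2\epsilon}|\mathbb E_\theta\hat\theta_1-\theta_1|\ge\epsilon\Big[\frac{\epsilon}{4\alpha}\exp\Big(-\frac{9\mu\epsilon^2N}{2\sigma^2}\Big)\Big]^{C_0}. \tag{20}$$

*Proof.* Put $x=\alpha-\theta_1$, $T=\alpha-\hat\theta_1\in[0,2\alpha]$ and $J=\mu N/\sigma^2$. The likelihood ratio with respect to $x=0$ is $e^{xY-Jx^2/2}$, where $Y\sim\mathcal N(0,J)$ under $x=0$. Up to sign, the bias is

$$b(x)=\mathbb E_0\big[Te^{xY-Jx^2/2}\big]-x .$$

This is an entire function of $x$, and $|b(x)+x|\le2\alpha e^{J(\operatorname{Im}x)^2/2}$. On the disc $|x|\le3\epsilon$ it is therefore bounded by $A=4\alpha e^{9J\epsilon^2/2}$. Since $T\ge0$, we also have $b(-\epsilon)\ge\epsilon$.

Remove the segment $[\epsilon,2\epsilon]$ from the disc. Let $\omega\in(0,1)$ be the harmonic measure of that segment seen from $-\epsilon$. By scaling, $\omega$ is universal. Subharmonicity of $\log|b|$ gives the two-constants inequality [23]

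$$\epsilon\le\Big(\sup_{[\epsilon,2\epsilon]}|b|\Big)^{\omega}A^{1-\omega}.$$

This is (20) with $C_0=1/\omega-1$. ∎

Take $\nu=\frac12$, $\kappa\le\sqrt\mu$ and $\epsilon\le\beta\sigma^2$, with the other coordinates at least $\epsilon$ from the boundary. Then the exponent (19) matches (20) up to a universal factor. Giving a competitor the undithered record changes $\sigma^2$ only by a factor of two.

Theorem 3 also rules out two kinds of design for this regressor. A feasible estimator that uses a fixed finite horizon is biased at some interior parameter. A feasible estimator whose mean converges at an exponential rate uniform over $\Theta$ has a biased limit at some interior parameter, as one sees by taking $\epsilon$ small in (20).

### C. A characterisation of Hopfield estimators

A natural way to enforce constraints is to let the gain depend on the estimate:

$$dv=\Gamma(v)\Phi^\top\circ(dz-\Phi v\,dt). \tag{21}$$

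The integral is in the Stratonovich sense.

**Theorem 4 (Only Hopfield networks have a regressor-independent law).** *Let $\Gamma$ be smooth on $\operatorname{int}\Theta$, with $a^\top\Gamma a>0$ for $a\ne0$. Suppose that each vector field $\Gamma a$ is complete in $\operatorname{int}\Theta$. Suppose also that for every interior $\theta$, one smooth positive probability density $q_\theta$ is stationary for (21) for all constant unit rows $\Phi=a^\top$.*

*Then there is a convex $\Psi$ such that $f=\nabla\Psi$ is a diffeomorphism from $\mathbb R^p$ onto $\operatorname{int}\Theta$, and $u=f^{-1}(v)$ obeys (4).*

*Proof.* Put $X=\Gamma a$, $e=a\cdot(v-\theta)$ and $\tau=\sigma^2/2$. The stationary Fokker–Planck equation is

$$\operatorname{div}(jX)=0,\qquad j=\tau\operatorname{div}(q_\theta X)+e\,q_\theta .$$

Let $\varphi_s$ be the flow of $X$, let $A\subset\operatorname{int}\Theta$ be compact, and put $F(s)=\int_{\varphi_sA}q_\theta$. The equation says that $\int_{\varphi_sA}j$ does not depend on $s$. Integrating over $s\in[0,t]$ gives

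$$t\int_Aj=\tau\big(F(t)-F(0)\big)+\int_0^t\!\int_{\varphi_sA}e\,q_\theta\,dv\,ds .$$

The bounded function $a\cdot v$ increases along the flow, at a rate bounded below on $A$. Every orbit therefore spends a uniformly bounded time in $A$, and Fubini's theorem gives $\int_0^\infty F<\infty$. The right side is thus bounded in $t$. Since $A$ is arbitrary, $j\equiv0$.

Divide this identity by $q_\theta$ and subtract it for two parameters. As $a$ is arbitrary,

$$\tau\,\Gamma^\top\nabla\log(q_\theta/q_{\theta'})=\theta-\theta'.$$

Taking $\theta-\theta'$ along each coordinate axis produces a smooth map $u$ with $Du=\Gamma^{-1}$. It is strictly monotone on a convex set, hence injective. It is onto $\mathbb R^p$, because $u(\varphi_sv)=u(v)+sa$. Let $f$ be its inverse. The chain rule turns (21) into (4).

In the coordinates $u$, the identity $j\equiv0$ reads $f=\theta-\tau\nabla\log\tilde q_\theta$, where $\tilde q_\theta$ is the transformed density. So $f$ is a gradient, and its potential is convex because $f$ is monotone. ∎

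## V. Conclusions and Future Work

For an interior parameter under white Gaussian disturbances, saturating neurons can enforce convex constraints without creating limiting bias. Under recurrent excitation, backward reading with dither removes the bias due to feedback as well. The limit law is explicit and is the same for all such regressors. Under persistent excitation, a suitably tuned tanh network approaches it with an exponent of optimal order near a face of a box.

*Limitations.* Exactness requires continuous-time integration, Gaussian noise and an interior parameter. The replay stores its record, and the added noise increases the variance. The prefactor in (15) depends on the dimension and on $\theta$. Drift is treated only as a perturbation. We do not claim that the estimator minimises mean square error.

*Future work.* We do not know whether Theorem 2(b) survives without dither, or whether the restriction $\kappa\le\sqrt\mu$ can be removed from (19). It would also be useful to find a numerical integrator that preserves the limit law exactly.
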